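# Krylov-aware deflation of complex Hermitian matrices is instance optimal up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a Krylov subspace grown from one random vector is a nearly optimal deflation space for all functions of a Hermitian matrix $A$ at once. The comparison is with every adaptive randomized algorithm that makes $N$ matrix-vector products with a random unitary conjugate of $A$, even one that is told the eigenvalues. Assume exact arithmetic and distinct eigenvalues. Then the Krylov subspace approximates every $f(A)$, up to a multiple of the identity, within a factor $1+O(\varepsilon)$ of the best such algorithm in every unitarily invariant norm, plus a small additive error. The depth required is $N/\varepsilon$ times logarithms of $N/\varepsilon$, the dimension, the accuracy, and the smallest relative eigenvalue gap. It follows that no control variate learned from $N$ products gives appreciably less variance than Krylov-aware deflation at this depth. Repeated eigenvalues and real symmetric matrices are covered in a weaker sense, against algorithms that must tolerate a perturbation of the spectrum.

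## 1. Introduction

We study how much of a matrix function $f(A)$ can be learned from a limited number of matrix-vector products (matvecs) with a Hermitian matrix $A\in\mathbb C^{d\times d}$. The question arises in the estimation of $\operatorname{tr}f(A)$. Methods such as Hutch++ [15] first build an approximation to $f(A)$ and then apply a Monte Carlo estimator to the remainder. Their variance is governed by the Frobenius norm of that remainder.

Chen and Hallman [7] proposed to deflate an entire Krylov subspace of $A$. This space does not depend on $f$, and in their experiments the smallest block size needed the fewest matvecs. They left open how good the resulting approximation is and how it improves with the depth. Later analyses compare Krylov subspaces with the randomized SVD [18] and with one another [14]. These comparisons leave room for a very different method, tailored to $f$ and to the spectrum of $A$, to do much better. The lower bounds we know of do not exclude this either, because they concern specially chosen matrices or lose a square in the number of matvecs.

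Our aim is to exclude it for each spectrum separately. The argument rests on two observations. First, if one eigenvalue is deleted from a fixed list and the eigenvectors are random, then the expected output of any $N$-matvec algorithm is a polynomial of degree at most $2N$ in the deleted eigenvalue. Second, an algorithm loses track of an eigenvector when enough other eigenvalues are replaced by copies of its eigenvalue. Together, these facts turn any successful algorithm into a polynomial filter, and a Krylov subspace contains the results of all such filters.

**Contributions.** Our main result is Theorem 3.3. For a complex Hermitian matrix with distinct eigenvalues, it splits the eigenvectors into two classes. Those in the first class are captured to high accuracy by $N/\varepsilon$ Lanczos steps, up to logarithmic factors. For those in the second, no subspace of dimension $2N$ computed from $N$ matvecs has expected squared overlap above $\varepsilon$. From this we obtain instance optimality for approximating $f(A)$ (Theorem 3.4) and for trace estimation within the class of control variate estimators (Corollary 3.5). Section 4 gives an explicit approximation for Lipschitz functions, along with weaker versions for repeated eigenvalues and real matrices. All results count matvecs in exact arithmetic.

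### 1.1. Motivating example

Suppose that the partition function $Z(\beta)=\operatorname{tr}e^{-\beta A}$ is needed at many temperatures, and that the energy levels are distinct. A rival method may design a new deflation scheme for each $\beta$, with its own block sizes, filters, and restarts. It may spend $N$ matvecs on each, and it may use the exact energy levels in the design.

Corollary 3.5 shows that one Lanczos run, longer than $N$ by logarithmic factors, competes with all these schemes simultaneously. Since $\|e^{-\beta A}\|_2\le Z(\beta)$, the additive term in that bound is a small relative error at every temperature. The corollary applies equally to functions concentrated in the interior of the spectrum.

### 1.2. Notation

Except in Section 4.2, $A$ has eigenvalues $\Lambda=\{\lambda_1<\dots<\lambda_d\}$, where $d\ge2$, and orthonormal eigenvectors $u_1,\dots,u_d$. We fix $\Delta\in(0,1]$ such that
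$$\lambda_{i+1}-\lambda_i\ge\Delta(\lambda_d-\lambda_1)\qquad\text{for all }i.$$
Functions $f$ are real valued, projectors are orthogonal, and logarithms are natural. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. An unsubscripted $\|\cdot\|$ is any unitarily invariant norm that equals one on rank-one projectors. Applied to a list of numbers, it means the norm of the corresponding diagonal matrix, padded with zeros.

## 2. Background

### 2.1. Trace estimation with a control variate

Given an explicit matrix $B$, the estimator
$$t_B=\operatorname{tr}B+\frac1m\sum_{j=1}^m\psi_j^*(f(A)-B)\psi_j \tag{2.1}$$
is unbiased when the probes $\psi_j$ are independent standard complex Gaussian vectors, or are independent and uniform on the complex sphere of radius $\sqrt d$. In these two cases its variance is, respectively,
$$\frac1m\|f(A)-B\|_F^2,\qquad \frac{d}{m(d+1)}\Big\|f(A)-B-\frac{\operatorname{tr}(f(A)-B)}{d}I\Big\|_F^2. \tag{2.2}$$
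Deflation with a projector $P$, as in Hutch++, is the choice $B=f(A)-(I-P)f(A)(I-P)$.

The Krylov-aware estimator [7] with block size one uses an orthonormal basis $Q$ of
$$\mathcal K_{q+1}(A,\omega)=\operatorname{span}\{\omega,A\omega,\dots,A^q\omega\},$$
where $\omega$ is a standard complex Gaussian vector. A real Gaussian $\omega$ may be used when $A$ is real. Put $P_\perp=I-QQ^*$, $d'=\operatorname{rank}P_\perp$, and $y_j=P_\perp\psi_j$. The estimator is
$$t_{\rm KA}=\operatorname{tr}(Q^*f(A)Q)+\frac{d'}m\sum_{j=1}^m\frac{y_j^*f(A)y_j}{y_j^*y_j},$$
with the sum omitted if $d'=0$. It is unbiased, and
$$\operatorname{Var}[t_{\rm KA}\mid Q]=\frac{d'}{m(d'+1)}\min_{c\in\mathbb R}\|P_\perp(f(A)-cI)P_\perp\|_F^2. \tag{2.3}$$

We treat the quadratic forms in both estimators as exact. Their approximation by $n$ Lanczos steps is analyzed in [7], where $t_{\rm KA}$ costs $q+n+mn$ matvecs in total.

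### 2.2. Krylov subspaces and polynomial filters

For a finite set $X\subset\mathbb R$ and a real number $\lambda\notin X$, define the *gain*
$$\Gamma_q(\lambda;X)=\sup\{|p(\lambda)|:\ p\in\mathbb R[x],\ \deg p\le q,\ |p|\le1\text{ on }X\}.$$
It is finite exactly when $|X|>q$. Given $\delta\in(0,1/2]$, let
$$S=\big\{i:\ \Gamma_q(\lambda_i;\Lambda\setminus\{\lambda_i\})>(2d/\delta)^3\big\},\qquad \Pi_S=\sum_{i\in S}u_iu_i^*. \tag{2.4}$$
The set $S$ depends only on $\Lambda$, $q$, and $\delta$. The usual filter argument shows that its eigenvectors nearly lie in the Krylov subspace.

**Lemma 2.1.** *With probability at least $1-\delta$, we have $\|P_\perp\Pi_S\|_2\le\delta/(2d)$.*

All proofs are collected in Section 5.

### 2.3. Adaptive algorithms

An *$N$-query algorithm* draws a random seed and then chooses vectors $v_1,\dots,v_N$, receiving $Av_j$ after each choice. Each query, and the output, may be any measurable function of the seed and the earlier responses. The algorithm may depend on $\Lambda$, $f$, and the norm. We assume that it respects its query budget and any stated rank bound on all inputs, which can be enforced by truncation.

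An algorithm designed for a single matrix could store the answer. We therefore hide the eigenvectors and evaluate algorithms on
$$A_\Lambda=U\operatorname{diag}(\Lambda)U^*,\qquad U\text{ Haar distributed on the unitary group}.$$
Define
$$\operatorname{opt}_N(f)=\inf\ \mathbb E\|f(A_\Lambda)-B\|,$$
where the infimum is over $N$-query algorithms that return an arbitrary matrix $B$. Let $\operatorname{opt}^{\rm lr}_N(f)$ be the same infimum under the restriction $\operatorname{rank}B\le2N$.

An error guarantee valid for all Hermitian matrices with spectrum $\Lambda$ also holds for $A_\Lambda$. For a method with no preferred basis, such as block Lanczos with complex Gaussian starting vectors, the expected error on $A_\Lambda$ equals its expected error on $A$.

## 3. Optimality of Krylov-aware deflation

The link between arbitrary algorithms and polynomials is the following exact identity.

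**Lemma 3.1.** *Let $X$ be a finite set of at least two real numbers. For every $N$-query algorithm with bounded real output, there is a real polynomial $h$ of degree at most $2N$ such that, for each $x\in X$, the expected output on $A_{X\setminus\{x\}}$ is $h(x)$.*

To see how this produces a filter, suppose that an algorithm reliably returns the eigenvector $u$ of $\lambda$. Replace another eigenvalue $z$ by a second copy of $\lambda$. Now $u$ is a random direction in a two-dimensional eigenspace, so the algorithm will rarely return it. Applied on the orthogonal complement of $u$, Lemma 3.1 shows that the success probability is a polynomial that is large at $\lambda$ and small at every $z$.

A deflation method need only return a subspace that overlaps $u$, and that subspace could contain the whole two-dimensional eigenspace. We therefore keep adding copies of $\lambda$ until the eigenspace is much larger than the output. Accounting for the effect of each copy gives the following bound.

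**Proposition 3.2.** *Let $N,k\ge1$ be integers, $K\ge2$, and $\varepsilon\in(0,1)$. Set*
$$M=\lceil6k/\varepsilon\rceil,\qquad r=\big\lceil3\varepsilon^{-1}(1+\log M)^2\log(K/\Delta)\big\rceil.$$
*Suppose that $\lambda\in\Lambda$ satisfies $\Gamma_q(\lambda;\Lambda\setminus\{\lambda\})\le K$ for some $q\ge M+2Nr$, and let $u$ be the corresponding unit eigenvector of $A_\Lambda$. Then every $N$-query algorithm that returns a projector $P$ of rank at most $k$ satisfies $\mathbb E\|Pu\|_2^2\le\varepsilon$.*

### 3.1. Main results

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $A$ be Hermitian with distinct eigenvalues, let $N\ge1$, $\varepsilon\in(0,1/4]$, and $\delta\in(0,1/2]$, and suppose that*
$$q\ge C\,\frac N\varepsilon\,\log^2\!\Big(\frac{2N}\varepsilon\Big)\log\Big(\frac{2d}{\delta\Delta}\Big). \tag{3.1}$$
*Then the set $S$ in (2.4) has two properties.*

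*(a) With probability at least $1-\delta$, the space $\mathcal K_{q+1}(A,\omega)$ satisfies $\|P_\perp\Pi_S\|_2\le\delta/(2d)$.*

*(b) If an $N$-query algorithm run on the complex matrix $A_\Lambda$ returns a projector $P$ of rank at most $2N$, then the eigenvectors of $A_\Lambda$ satisfy $\mathbb E\|Pu_i\|_2^2\le\varepsilon$ for every $i\notin S$.*

No function or norm appears in Theorem 3.3. The single event in part (a) therefore serves all of them.

**Theorem 3.4.** *Under the hypotheses of Theorem 3.3, on the event in part (a), every function $f$ and every unitarily invariant norm satisfy*
$$\|P_\perp f(A)\|\le\frac{\operatorname{opt}^{\rm lr}_N(f)}{1-\varepsilon}+\delta\|f(A)\|_2, \tag{3.2}$$
$$\min_{c\in\mathbb R}\|P_\perp(f(A)-cI)\|\le\frac{\operatorname{opt}_N(f)}{1-2\varepsilon}+\delta\|f(A)\|_2. \tag{3.3}$$
*In the Frobenius norm, the left side of (3.2) may be replaced by $\|f(A)-QQ^*f(A)QQ^*\|_F$.*

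The last expression is the error of the symmetric projection on which the low-rank approximation of [7] is based. The bound (3.3) places no restriction on the rank of the competing approximation. Its shift $c$ need not be known for trace estimation, because the normalized probes achieve the minimum in (2.3) automatically.

**Corollary 3.5.** *Assume the hypotheses of Theorem 3.3 and the event in part (a). For any $f$, let $B$ be the output of any $N$-query algorithm on $A_\Lambda$, and let $t_B$ be the estimator (2.1) for that input. If both estimators use $m$ probes, then*
$$\operatorname{Var}[t_{\rm KA}\mid Q]^{1/2}\le\frac{\big(\mathbb E|t_B-\operatorname{tr}f(A)|^2\big)^{1/2}}{1-2\varepsilon}+\frac{\delta\|f(A)\|_2}{\sqrt m}.$$

Some restriction on the form of the competing estimator is needed here, since an algorithm that knows $\Lambda$ already knows the trace. Because the corollary holds for all $f$ at once, it also applies to each level of a multilevel estimator [13], with the same $Q$ at every level.

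### 3.2. Choice of parameters

For fixed $\varepsilon$, no choice of block size, restart rule, or filter saves more than the logarithmic factors in (3.1) over one unrestarted Lanczos run. This conclusion concerns matvecs only. The matrix $Q$ has more columns than a competing basis, and blocking and restarting remain useful for reducing matrix loads and storage. Some dependence on $\Delta$ is unavoidable, because a single-vector Krylov subspace sees only one direction in a repeated eigenspace.

Up to logarithms, Theorem 3.3(b) bounds the overlap by $N/q$. This rate is attained. Take $d=2s+1$ and $\Lambda=\{0,1,\dots,2s\}$. Every polynomial of degree at most $d-2$ satisfies $\sum_j(-1)^j\binom{2s}{j}p(j)=0$, so
$$\Gamma_{d-2}(s;\Lambda\setminus\{s\})\le 4^s\Big/\binom{2s}{s}\le d.$$
Thus the middle eigenvector is outside $S$ even for $q=d-2$, while a random subspace of dimension $2N\le d$ has expected squared overlap $2N/d$ with it. The theorem shows that raising this overlap above $1/4$ requires $N=\Omega(d/\log^3d)$.

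### 3.3. Relation to past work

Persson, Chen, and Musco [18] bound the error of Krylov-aware low-rank approximation in terms of polynomial filters. They show that it is no worse than the randomized SVD of $f(A)$, up to a polynomial approximation error. Meyer, Musco, and Musco [14] show that a single starting vector matches the low-rank guarantees of block Krylov methods, up to logarithms of eigenvalue gaps. Theirs is the closest earlier comparison of the kind made here, and Section 4.2 uses their perturbation idea. Near-optimality results for $f(A)b$, such as [8], compare Lanczos with the best vector in a Krylov subspace.

One family of lower bounds exploits the conditional structure of a particular random matrix. Examples are deformed Wigner matrices [19] and Wishart matrices [5, 20]. In particular, Zhang et al. [20] bound the expected overlap of an adaptively computed subspace with a Wishart null space, and deduce worst-case bounds for low-rank approximation that are tight up to logarithms. Proposition 3.2 gives an overlap bound for any eigenvector of any prescribed simple spectrum.

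A second family uses the reduction of Chewi et al. [9], which simulates $N$ adaptive matvecs by a block Krylov computation with order $N^2$ matvecs; see [1, 6, 11]. That reduction applies to every spectrum and gives sharp bounds on the depth in high dimension. In the example of Section 3.2, however, it gives nothing beyond order $\sqrt d$, where the simulating subspace fills the whole space.

Lemma 3.1 has a classical antecedent. A diagonal entry of $A_\Lambda$ has a B-spline density with knots $\Lambda$ [10], and the corresponding identity for that entry is the knot insertion formula [3]. Olshanski [17] expresses the laws of larger principal submatrices through B-splines. Extracting a polynomial from a query algorithm is the idea of the polynomial method [2]. Our passage from fixed to adaptive queries is the standard argument for bounded indistinguishability [4].

## 4. Variants

### 4.1. An approximation from converged eigenpairs

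Forming $Q^*f(A)Q$ takes additional Lanczos steps, whose number depends on $f$. For Lipschitz functions they can be avoided.

Scale $A$ so that $\lambda_d-\lambda_1=1$, and put $\eta=\delta/d$. Call $(\theta,y)$ *converged* if $\theta$ is real, $y\in\mathcal K_{q+1}(A,\omega)$ is a unit vector, and $\|Ay-\theta y\|_2\le\eta$. Choose a maximal family of converged pairs whose values $\theta$ are more than $2\eta$ apart, and set $\widehat B=\sum f(\theta)yy^*$. This uses $q+1$ matvecs.

**Proposition 4.1.** *Assume the hypotheses of Theorem 3.3, the event in part (a), and $\delta\le\Delta/2$. If $f$ has Lipschitz constant $L_f$, then*
$$\|f(A)-\widehat B\|\le\frac{\operatorname{opt}^{\rm lr}_N(f)}{1-\varepsilon}+\delta\Big(L_f+\frac{4\|f(A)\|_2}{\Delta}\Big).$$

### 4.2. Repeated eigenvalues

As in [14], a small random perturbation removes the assumption on the gaps.

**Corollary 4.2.** *Let $A$ be any Hermitian matrix with $\|A\|_2\le1$. Let $\widetilde A=A+D$, where $D$ is diagonal with independent entries uniform on $[-\rho,\rho]$ and $0<\rho\le1$. With probability at least $1-\delta$, the results of Section 3.1 apply to $\widetilde A$ with $\Delta=\delta\rho^2/(200d^2)$.*

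A matvec with $\widetilde A$ costs one matvec with $A$. The perturbation changes the trace of a Lipschitz function by at most $d\rho L_f$, and the depth (3.1) grows only logarithmically in $1/\rho$. The comparison is now with algorithms whose guarantees hold whenever the ordered eigenvalues are within $\rho$ of those of $A$.

### 4.3. Real symmetric matrices

The results above apply to a real symmetric $A$, but they evaluate the competitor on complex conjugates of $A$. We can allow a competitor that handles only real matrices, provided that eigenvalues may move to an adjacent one.

Let $d$ be even. The two *paired spectra* are
$$(\lambda_1,\lambda_1,\lambda_3,\lambda_3,\dots)\qquad\text{and}\qquad(\lambda_2,\lambda_2,\lambda_4,\lambda_4,\dots).$$
Each defines a random real symmetric input with Haar orthogonal eigenvectors.

**Theorem 4.3.** *Assume the hypotheses of Theorem 3.3, with $A$ real, $d$ even, and $C$ a sufficiently large absolute constant. Let $i\notin S$, and run a real $N$-query algorithm on the paired spectrum containing $\lambda_i$. If it returns a projector $P$ of rank at most $2N$, and $\Pi$ projects onto the two-dimensional eigenspace of $\lambda_i$, then $\mathbb E\operatorname{tr}(P\Pi)\le2\varepsilon$.*

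*Consequently, suppose that on each paired spectrum some real $N$-query algorithm approximates the matrix function with rank at most $2N$ and mean squared Frobenius error at most $\sigma^2$. Then, on the event in Theorem 3.3(a),*
$$\|f(A)-QQ^*f(A)QQ^*\|_F\le\frac{\sigma}{\sqrt{1-\varepsilon}}+\delta\|f(A)\|_2.$$

## 5. Proofs

### Proof of Lemma 2.1

Put $g_i=u_i^*\omega$. In both the real and complex cases, $\mathbb P(|g_i|\le t)\le t$ for $0\le t\le1$. A union bound and Markov's inequality show that, with probability at least $1-\delta$,
$$\min_i|g_i|\ge\delta/(2d),\qquad\|\omega\|_2^2\le2d/\delta.$$
For $i\in S$, there is a polynomial $p$ of degree at most $q$ with $p(\lambda_i)=1$ and $|p|\le(\delta/2d)^3$ at the other eigenvalues. Hence
$$\|P_\perp u_i\|_2\le\|u_i-p(A)\omega/g_i\|_2\le(\delta/2d)^{3/2}.$$
It follows that $\|P_\perp\Pi_S\|_2\le\sqrt d\,(\delta/2d)^{3/2}\le\delta/(2d)$. ∎

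### Proof of Lemma 3.1

The input matrices have size $D=|X|-1$. If $D\le2N$, the claim follows by interpolation, so assume $D>2N$.

Let $(c_x)_{x\in X}$ be a nonzero real vector with $\sum_xc_xp(x)=0$ for all polynomials $p$ of degree at most $2N$. By linear algebra, it suffices to show that every such vector is orthogonal to the vector of expected outputs. Since $\sum_xc_x=0$, we may scale so that the positive and negative parts of $c$ are probability vectors. Let $\nu_+$ and $\nu_-$ be the corresponding mixtures of the laws of $A_{X\setminus\{x\}}$. Both are unitarily invariant. We show that the output has the same law under each.

*Step 1: Gaussian queries.* Let $G$ be a $D\times N$ standard complex Gaussian matrix, independent of the input $A$. For Hermitian $N\times N$ matrices $Y_0,Y_1,Y_2$, put
$$\phi(z)=\det\big(I-\mathrm i(Y_0+zY_1+z^2Y_2)\big).$$
This polynomial has degree at most $2N$ and no real zeros. In an eigenbasis of $A$, the rows of $G$ are independent standard complex Gaussian vectors. Therefore, for $A=A_{X\setminus\{x\}}$,
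$$\mathbb E\exp\Big(\mathrm i\sum_{l=0}^2\operatorname{tr}(Y_lG^*A^lG)\Big)=\prod_{z\in X\setminus\{x\}}\frac1{\phi(z)}=\frac{\phi(x)}{\prod_{z\in X}\phi(z)}.$$
The vector $c$ annihilates the real and imaginary parts of $\phi$. Thus the triple $(G^*G,G^*AG,G^*A^2G)$ has the same characteristic function, and hence the same law, under $\nu_+$ and $\nu_-$.

*Step 2: Fixed queries.* The matrix $V=G(G^*G)^{-1/2}$ has orthonormal columns and is independent of $A$. The pair $(V^*AV,V^*A^2V)$ is a function of the triple in Step 1. By unitary invariance, it is distributed as $(E^*AE,E^*A^2E)$, where $E$ consists of the first $N$ columns of $I$.

Write $AE=\begin{bmatrix}T\\R\end{bmatrix}$. Then $E^*AE=T$ and $E^*A^2E=T^2+R^*R$, so $(T,R^*R)$ has the same law under $\nu_+$ and $\nu_-$. Under either measure, $(T,R)$ is distributed as $(T,WR)$ for an independent Haar unitary $W$. The conditional law of $WR$ depends only on $R^*R$. Hence $AE$ has the same law under both measures.

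Every fixed $V\in\mathbb C^{D\times N}$ can be written as $WEZ$ with $W$ unitary and $Z\in\mathbb C^{N\times N}$. By unitary invariance, $AV$ has the same law under both measures as well.

*Step 3: Adaptive queries.* Call two probability measures on matrices *$N$-equivalent* if $AV$ has the same law under them for every fixed $V$ with $N$ columns. We claim that a deterministic $N$-query algorithm has the same output law under any two $N$-equivalent measures. This is clear for $N=0$.

For $N\ge1$, let $v$ be the first query. The response $Av$ has the same law under both measures. Consider the two conditional laws of $A$ given $Av=y$. For each fixed $V$ with $N-1$ columns, they induce the same law of $AV$ for almost every $y$, because the joint laws of $(Av,AV)$ agree. Outside one null set, this holds for all $V$ whose entries have rational real and imaginary parts. It then holds for all $V$, since the law of $AV$ is weakly continuous in $V$. The conditional measures are therefore $(N-1)$-equivalent for almost every $y$, and the claim follows by induction.

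Conditioning on the seed extends the claim to randomized algorithms. ∎

### Proof of Proposition 3.2

Write $X=\Lambda\setminus\{\lambda\}$ and $\gamma=r^{-1}\log(K/\Delta)$. Since $\Gamma_q(\lambda;X)$ is finite, $|X|>q\ge M+2N$.

*Step 1: The gain after deletions.* We claim that
$$\Gamma_{2N}(\lambda;X\setminus T)\le e^{\gamma j}\qquad\text{whenever }T\subset X,\ |T|=j-1,\ 1\le j\le M. \tag{5.1}$$
Let $\deg p\le2N$ and $|p|\le1$ on $X\setminus T$. The polynomial
$$p(x)^r\prod_{z\in T}\frac{x-z}{\lambda_d-\lambda_1}$$
has degree at most $q$ and is bounded by one on $X$. Its magnitude at $\lambda$ is at least $|p(\lambda)|^r\Delta^{j-1}$. Thus $|p(\lambda)|^r\le K\Delta^{1-j}\le(K/\Delta)^j$, which proves (5.1).

*Step 2: Adding a copy of $\lambda$.* We will construct sets $X=X_1\supset X_2\supset\dots\supset X_M$ by deleting one point at a time. Run the given algorithm on a matrix with Haar eigenvectors whose spectrum consists of $X_j$ and $j$ copies of $\lambda$. This matrix still has size $d$. Let $\Pi$ project onto its $\lambda$-eigenspace, and define
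$$t_j=\operatorname{tr}(P\Pi),\qquad\Phi_j(s)=\log\mathbb Ee^{st_j}.$$
We show that, given $X_j$ and $s>0$, the next deletion can be chosen so that
$$\Phi_j(s)\le\gamma j+\Phi_{j+1}\Big(s-\log\big(1+\tfrac{s}{j+1}\big)\Big). \tag{5.2}$$

Consider an auxiliary algorithm whose input is a Hermitian matrix $Z$ of size $d-j$. It draws a Haar unitary $W$ of size $d$ and runs the given algorithm on $W(\lambda I_j\oplus Z)W^*$. This takes $N$ queries to $Z$. It then returns
$$\exp\big(s\operatorname{tr}(P\Pi_0)\big),\qquad\Pi_0=W(I_j\oplus0)W^*.$$
Apply Lemma 3.1 to this algorithm and the set $X_j\cup\{\lambda\}$. The resulting polynomial $h$ is positive on that set and satisfies $h(\lambda)=e^{\Phi_j(s)}$. By (5.1), some $z\in X_j$ has $h(\lambda)\le e^{\gamma j}h(z)$. Set $X_{j+1}=X_j\setminus\{z\}$.

To bound $h(z)$, write the corresponding input as $Z=U(\lambda\oplus\operatorname{diag}X_{j+1})U^*$. The given algorithm is then run on
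$$W'(\lambda I_{j+1}\oplus\operatorname{diag}X_{j+1})W'^*,\qquad W'=W(I_j\oplus U),$$
and $W'$ is Haar distributed. If $v$ is column $j+1$ of $W'$, then $\Pi_0=\Pi-vv^*$. Mixing the first $j+1$ columns of $W'$ by a unitary matrix changes neither the law of $W'$ nor the input matrix. Hence, conditionally on the input and on $P$, the vector $v$ is uniform on the unit sphere of the $\lambda$-eigenspace.

Let $\pi_1,\dots,\pi_{j+1}\in[0,1]$ be the eigenvalues of the compression of $P$ to that eigenspace. Their sum is $t_{j+1}$. A standard complex Gaussian vector in the eigenspace can be written as $g=\xi v$, where $\xi\ge0$ is independent of $v$ and $\mathbb E\xi^2=j+1$. Jensen's inequality in $\xi^2$ gives
$$\mathbb E_ve^{-sv^*Pv}\le\mathbb E_ge^{-sg^*Pg/(j+1)}=\prod_{l=1}^{j+1}\Big(1+\frac{s\pi_l}{j+1}\Big)^{-1}\le\Big(1+\frac s{j+1}\Big)^{-t_{j+1}}.$$
The last step uses $\log(1+a\pi)\ge\pi\log(1+a)$ for $a\ge0$ and $\pi\in[0,1]$. Substituting this bound into $h(z)=\mathbb Ee^{st_{j+1}-sv^*Pv}$ proves (5.2).

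*Step 3: Iterating.* Put
$$H=1+\log M,\qquad\theta=2/H,\qquad s_j=\theta(j+1),\qquad a_j=\frac{\Phi_j(s_j)}{js_j},$$
and construct $X_{j+1}$ using $s=s_j$. The argument of $\Phi_{j+1}$ in (5.2) is then $s'=\theta(j+1)-\log(1+\theta)$. It satisfies
$$0\le s'\le s_{j+1},\qquad s'\le\theta j+\theta^2/2.$$
The function $\Phi_{j+1}$ is convex, vanishes at zero, and is nonnegative on $[0,\infty)$. Therefore $\Phi_{j+1}(s')\le s'(j+1)a_{j+1}$. Dividing (5.2) by $js_j$ yields
$$a_j\le\frac{\gamma}{\theta(j+1)}+\Big(1+\frac\theta{2j}\Big)a_{j+1}.$$

We have $\prod_{j<M}(1+\theta/2j)\le e^{\theta H/2}=e$ and $\sum_{j<M}1/(j+1)\le H$. Also $a_M\le k/M$, since $t_M\le k$. Finally, $\mathbb Et_1\le a_1$ by Jensen's inequality. Thus
$$\mathbb E\|Pu\|_2^2=\mathbb Et_1\le e\Big(\frac kM+\frac{\gamma H^2}2\Big)\le e\Big(\frac\varepsilon6+\frac\varepsilon6\Big)\le\varepsilon.\qquad∎$$

### Proof of Theorem 3.3

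Part (a) is Lemma 2.1. For part (b), apply Proposition 3.2 with $k=2N$ and $K=(2d/\delta)^3$. Here
$$M\le13N/\varepsilon,\qquad1+\log M\le3\log(2N/\varepsilon),\qquad\log(K/\Delta)\le3\log\frac{2d}{\delta\Delta}.$$
So (3.1) implies $q\ge M+2Nr$ when $C$ is large enough. ∎

### Proof of Theorem 3.4

Write $f_i=f(\lambda_i)$, and for real $c$ put
$$R(c)=\|(f_i-c)_{i\notin S}\|.$$
The norm is monotone in the magnitudes of the entries. Hence $R$ has a minimizer $c_*$ with $|c_*|\le\|f(A)\|_2$.

*Upper bounds.* Split $f(A)-cI$ into its parts on $S$ and on the complement of $S$. For $|c|\le\|f(A)\|_2$, we have $\|f(A)-cI\|\le2d\|f(A)\|_2$, so Theorem 3.3(a) gives
$$\|P_\perp(f(A)-cI)\|\le R(c)+\delta\|f(A)\|_2. \tag{5.3}$$

For the symmetric approximation, note that $Y\mapsto Y-QQ^*YQQ^*$ is an orthogonal projection in the Frobenius inner product. It maps $f(A)(I-\Pi_S)$ to a matrix of Frobenius norm at most $R(0)$. It maps $f(A)\Pi_S$ to a matrix of Frobenius norm at most $2\|P_\perp\Pi_Sf(A)\|_F\le\delta\|f(A)\|_2$. Thus, with $R$ taken in the Frobenius norm,
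$$\|f(A)-QQ^*f(A)QQ^*\|_F\le R(0)+\delta\|f(A)\|_2. \tag{5.4}$$

It remains to prove that
$$\operatorname{opt}^{\rm lr}_N(f)\ge(1-\varepsilon)R(0),\qquad\operatorname{opt}_N(f)\ge(1-2\varepsilon)R(c_*). \tag{5.5}$$
In the rest of the proof, $A$ denotes the random input $A_\Lambda$. We use the fact that a unitarily invariant norm does not increase when a matrix is replaced by its diagonal in an orthonormal basis.

*Low-rank outputs.* Let $P$ project onto the range of $B$, and put $\ell_i=\|Pu_i\|_2^2$. Then
$$\|f(A)-B\|\ge\|(I-P)f(A)\|\ge\big\|((1-\ell_i)f_i)_{i\notin S}\big\|.$$
Jensen's inequality and Theorem 3.3(b) give the first bound in (5.5).

*Arbitrary outputs.* Now let $P$ project onto the span of the queries and responses, so that $\operatorname{rank}P\le2N$. Given the seed and the responses, the law of $A$ is invariant under conjugation by the unitaries that fix the range of $P$ pointwise.

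This standard fact follows by induction on the queries. Let $\mathcal H$ be the group of unitaries that fix all earlier queries and responses as well as the next query $v$. For $W\in\mathcal H$, we have $(WAW^*)v=W(Av)$. Let $\nu_y$ be a version of the conditional law given $Av=y$. Push $\nu_{Wy}$ forward under $A\mapsto W^*AW$, and average over Haar distributed $W\in\mathcal H$. The result is another version of the conditional law, and it is invariant under every element of $\mathcal H$ that fixes $y$.

Consequently, we may replace $B$ by $W^*BW$ without changing the expected error, where $W$ is the identity on the range of $P$ and Haar distributed on its complement. The average of $W^*BW$ is $PBP+c(I-P)$, for a complex scalar $c$ determined by the seed and the responses. By convexity of the norm,
$$\mathbb E\|f(A)-B\|\ge\mathbb E\|(I-P)(f(A)-cI)\|\ge\mathbb E\big\|((1-\ell_i)(f_i-c))_{i\notin S}\big\|, \tag{5.6}$$
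where again $\ell_i=\|Pu_i\|_2^2$.

The scalar $c$ may be correlated with the $\ell_i$, so we remove it by duality. We may assume $R(c_*)>0$. By the Hahn–Banach theorem, there is a real vector $(w_i)_{i\notin S}$ of dual norm one with
$$\sum_iw_i=0,\qquad\sum_iw_i(f_i-c_*)=R(c_*).$$
The norm is invariant under sign changes, so $\sum_i|w_i(f_i-c_*)|\le R(c_*)$. Every term $w_i(f_i-c_*)$ is therefore nonnegative.

Let $I_+$ and $I_-$ be the sets on which $w_i$ is positive and negative. Let $\alpha_\pm\in[0,1]$ be the average of $1-\ell_i$ over $I_\pm$ with weights $|w_i|$. Define $w_i'=\alpha_-w_i$ on $I_+$, $w_i'=\alpha_+w_i$ on $I_-$, and $w_i'=0$ elsewhere. Then $|w_i'|\le|w_i|$ and $\sum_iw_i'(1-\ell_i)=0$. Hence
$$\big\|((1-\ell_i)(f_i-c))_{i\notin S}\big\|\ge\Big|\sum_iw_i'(1-\ell_i)(f_i-c)\Big|=\sum_iw_i'(1-\ell_i)(f_i-c_*).$$
By Theorem 3.3(b),
$$\mathbb E[\alpha_\pm(1-\ell_i)]\ge\mathbb E\alpha_\pm-\mathbb E\ell_i\ge1-2\varepsilon.$$
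So the right side of (5.6) is at least $(1-2\varepsilon)R(c_*)$. This proves (5.5). ∎

### Proof of Corollary 3.5

Take $\operatorname{opt}_N$ in the Frobenius norm. An algorithm that knows $\Lambda$ can replace $B$ by $B+d^{-1}\operatorname{tr}(f(A)-B)I$ without further queries. For either type of probe, (2.2) and Jensen's inequality therefore give
$$\mathbb E|t_B-\operatorname{tr}f(A)|^2\ge\frac d{m(d+1)}\operatorname{opt}_N(f)^2.$$
By (2.3), (3.3), and $d'\le d$,
$$\operatorname{Var}[t_{\rm KA}\mid Q]\le\frac d{m(d+1)}\Big(\frac{\operatorname{opt}_N(f)}{1-2\varepsilon}+\delta\|f(A)\|_2\Big)^2.$$
Taking square roots completes the proof. ∎

### Proof of Proposition 4.1

We have $\eta\le\Delta/4$. For each converged pair $(\theta,y)$, there is thus a unique eigenvalue $\lambda_j$ within $\eta$ of $\theta$, and
$$\sin\angle(y,u_j)\le\frac\eta{\Delta-\eta}\le\frac{2\eta}\Delta.$$
Different pairs in the chosen family correspond to different eigenvalues. Let $S'$ be the set of their indices.

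If $i\in S$, then $\|(A-\lambda_iI)QQ^*u_i\|_2\le\eta/2$ and $\|QQ^*u_i\|_2\ge1/2$. So $\lambda_i$ belongs to a converged pair. By maximality, some chosen $\theta$ is within $2\eta$ of $\lambda_i$. Its eigenvalue is within $3\eta<\Delta$ of $\lambda_i$, and hence equals $\lambda_i$. This shows that $S\subseteq S'$.

The nuclear norm of $yy^*-u_ju_j^*$ is $2\sin\angle(y,u_j)$. Each term of $\widehat B$ therefore differs from $f_ju_ju_j^*$ by at most $\eta(L_f+4\|f(A)\|_2/\Delta)$ in norm, and there are at most $d$ terms. Since $\|f(A)(I-\Pi_{S'})\|\le R(0)$, the result follows from (5.5). ∎

### Proof of Corollary 4.2

We use Minami's estimate [16], which holds for complex Hermitian matrices by [12]. It states that if $D$ is diagonal with independent, identically distributed entries whose density is at most $\mu$, then $A+D$ has two or more eigenvalues in a given interval of length $\ell$ with probability at most $(\pi\mu d\ell)^2$.

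Here $\mu=1/(2\rho)$, and the spectrum lies in $[-2,2]$. For $0<g\le1$, there is a family of at most $5/g$ intervals of length $2g$ such that any two points of $[-2,2]$ within distance $g$ share an interval. Thus the smallest gap is below $g$ with probability at most $50gd^2/\rho^2$. Take $g=\delta\rho^2/(50d^2)$ and $\Delta=g/4$. ∎

### Proof of Theorem 4.3

Scale so that $\lambda_d-\lambda_1=1$. Write $\lambda=\lambda_i$, $K=(2d/\delta)^3$, and $L=\log(1/\Delta)$. Let $\Lambda'$ be the set of eigenvalues whose indices have the parity of $i$. We first show that
$$\Gamma_{q'}(\lambda;\Lambda'\setminus\{\lambda\})\le d\sqrt K\,\Delta^{-7}\qquad\text{for some }q'\ge(q-3)/2. \tag{5.7}$$

For $J\subseteq\Lambda$, define
$$F_J(x)=\sum_{y\in J}\log\max\{|x-y|,\Delta\}.$$
If $\lambda\in J$, Lagrange interpolation on $J\setminus\{\lambda\}$ gives $p(\lambda)=\sum_zc_zp(z)$ for $\deg p\le|J|-2$, with
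$$|c_z|=\exp\big(F_J(\lambda)-F_J(z)\big). \tag{5.8}$$

By linear programming duality, $\Gamma_q(\lambda;\Lambda\setminus\{\lambda\})$ is the least value of $\sum_z|c_z|$ among formulas $p(\lambda)=\sum_{z\in\Lambda\setminus\{\lambda\}}c_zp(z)$ that are exact in degree $q$. A basic optimal solution uses at most $q+1$ nodes. Since $i\notin S$, there is thus a set $J\ni\lambda$ with $|J|=q+2$ such that
$$F_J(z)\ge F_J(\lambda)-\log K\qquad(z\in J). \tag{5.9}$$

Moving outward from $\lambda$ on each side, group the other points of $J$ into consecutive pairs. At most one point is left over on each side. The closed interval spanned by each pair contains a point of $\Lambda'$. Let $J'$ consist of $\lambda$ and one such point for each pair. Then $|J'|\ge(q+1)/2$, and for every $x$,
$$\big|\#(J\cap(-\infty,x])-2\,\#(J'\cap(-\infty,x])\big|\le2.$$
For $x\in\Lambda$, the function $y\mapsto\log\max\{|x-y|,\Delta\}$ has magnitude at most $L$ and total variation at most $2L$ on $[\lambda_1,\lambda_d]$. Summation by parts gives
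$$|F_J(x)-2F_{J'}(x)|\le6L\qquad(x\in\Lambda). \tag{5.10}$$

Let $x\in J'$ be the point chosen for a pair $z<z'$. The sum of $\log|x-y|$ over $y\in J\setminus\{z,z'\}$ is concave in $x$ on $[z,z']$. The two omitted terms of $F_J$ each lie in $[-L,0]$. Hence
$$F_J(x)\ge\min\{F_J(z),F_J(z')\}-2L.$$
Together with (5.9) and (5.10), this gives $2F_{J'}(x)\ge2F_{J'}(\lambda)-\log K-14L$. Applying (5.8) to $J'$ proves (5.7), with $q'=|J'|-2$.

The set $\Lambda'$ also has relative gaps at least $\Delta$. If $C$ is large enough, (5.7) allows us to apply Proposition 3.2 to $\Lambda'$ with $k=2N$.

Regard $A_{\Lambda'}$ as a real symmetric operator on $\mathbb C^{d/2}=\mathbb R^d$. Its eigenvalues are those of $\Lambda'$, each doubled. Conjugating it by an independent Haar orthogonal matrix produces the paired input. The real algorithm can therefore be simulated with $N$ complex queries. After undoing the conjugation, let $P'$ project onto the complex span of its output subspace. This span has complex dimension at most $2N$ and contains the output. If $u$ is the unit eigenvector of $A_{\Lambda'}$ for $\lambda$, then
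$$\mathbb E\operatorname{tr}(P\Pi)\le2\,\mathbb E\|P'u\|_2^2\le2\varepsilon.$$

For the last assertion, let $P$ project onto the range of the competing approximation. Summing the squared errors over the two paired spectra gives $2\sigma^2\ge(2-2\varepsilon)\sum_{i\notin S}f_i^2$. Now apply (5.4). ∎

## 6. Conclusions and future work

For each simple spectrum of a complex Hermitian matrix, polynomial filters determine, up to logarithmic factors, which eigenvectors can be reached with a given number of matvecs. One Krylov subspace reaches all of them. This explains why the deflation space of Chen and Hallman can be built without reference to $f$, and it limits what any more elaborate deflation scheme can save.

Several questions are not settled here. Corollary 3.5 covers control variate estimators. It would be valuable to have an instance-wise bound for all trace estimators that remain accurate on nearby spectra. For real competitors, we do not know whether the pairing in Theorem 4.3 can be removed. The obstacle is that the real Gaussian integral in Lemma 3.1 produces the square root of a determinant. Finally, our comparison allows the Krylov method more stored vectors than its competitor, and the corresponding question at equal storage remains open.

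## References

1. A. Bakshi and S. Narayanan, *Krylov methods are (nearly) optimal for low-rank approximation*, arXiv:2304.03191, 2023.
2. R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, *Quantum lower bounds by polynomials*, J. ACM, 48 (2001).
3. W. Boehm, *Inserting new knots into B-spline curves*, Computer-Aided Design, 12 (1980).
4. A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson, *Bounded indistinguishability and the complexity of recovering secrets*, CRYPTO, 2016.
5. M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.
6. C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.
7. T. Chen and E. Hallman, *Krylov-aware stochastic trace estimation*, SIAM J. Matrix Anal. Appl., 44 (2023); arXiv:2205.01736.
8. T. Chen and D. Persson, *Optimal near-optimality bounds for the Lanczos method for matrix functions*, arXiv:2608.07160, 2026.
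9. S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, arXiv:2304.02599, 2023.
10. H. B. Curry and I. J. Schoenberg, *On Pólya frequency functions IV: The fundamental spline functions and their limits*, J. Analyse Math., 17 (1966).
11. M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.
12. G. M. Graf and A. Vaghi, *A remark on the estimate of a determinant by Minami*, Lett. Math. Phys., 79 (2007).
13. E. Hallman and D. Troester, *A multilevel approach to stochastic trace estimation*, Linear Algebra Appl., 638 (2022).
14. R. A. Meyer, C. Musco, and C. Musco, *On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation*, SODA, 2024; arXiv:2305.02535.
15. R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, *Hutch++: Optimal stochastic trace estimation*, SOSA, 2021.
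16. N. Minami, *Local fluctuation of the spectrum of a multidimensional Anderson tight binding model*, Comm. Math. Phys., 177 (1996).
17. G. Olshanski, *Projections of orbital measures, Gelfand–Tsetlin polytopes, and splines*, J. Lie Theory, 23 (2013).
18. D. Persson, T. Chen, and C. Musco, *Randomized block-Krylov subspace methods for low-rank approximation of matrix functions*, arXiv:2502.01888, 2025.
19. M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC, 2018.
20. H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, *Matrix-vector complexity of low-rank approximation*, arXiv:2609.35840, 2026.
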